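\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Av}{\operatorname{Av}}

\title{A tight $1/k^2$ rate of the block-coordinate Frank-Wolfe algorithm for semi-relaxed optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semi-relaxed optimal transport (OT) replaces one marginal constraint of an $m\times n$ transport problem by a quadratic penalty of weight $1/\lambda$. Fukunaga and Kasai proved that the randomized block-coordinate Frank-Wolfe (BCFW) algorithm with stepsize $2n/(k+2n)$ solves this problem at the rate $\mathcal O(1/k)$. We show that the same algorithm converges at the rate $\mathcal O(1/k^2)$ on every instance. Neither uniqueness of the solution nor strict complementarity is assumed. For uniform column masses, the expected error is $\mathcal O\big((n^2h_0+m^3/\lambda+m/(\lambda^2\delta))/k^2\big)$, where $h_0$ is the initial error and $\delta$ is the smallest positive reduced cost. Lower bounds show that all three terms are necessary, and that no bound free of $\delta$ can improve on $1/k$. The $1/k^2$ rate extends to every convex quadratic on a product of polytopes.
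\end{abstract}

\section{Introduction}
Optimal transport (OT) compares two distributions through the cheapest plan that moves one onto the other. In applications such as color transfer, exact conservation of mass is too rigid, and one marginal constraint is replaced by a penalty \cite{BSR}. The feasible set then becomes a product of simplices, one for each column of the plan.

Fukunaga and Kasai \cite{FK} exploited this structure with the block-coordinate Frank-Wolfe (BCFW) algorithm of \cite{LJ}, whose iterations touch one column and need no projection. Their main theorem bounds the expected error after $k$ iterations by
\begin{equation}\label{eq:old}
\frac{2n}{k+2n}\Big(\frac4\lambda+h_0\Big),
\end{equation}
which gives $\mathcal O(n/(\lambda\epsilon))$ iterations when $\|C\|_\infty\le2/\lambda$. Rates of order $1/k^2$ have since been established for the Frank-Wolfe (FW) algorithm that updates all blocks at once, under curvature conditions that make the solution unique \cite{Bach,WKP,Harks}. For the randomized algorithm of \cite{FK,LJ}, the best rate known to us remains $1/k$.

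This paper determines the true rate of that algorithm. The contributions are as follows.
\begin{itemize}
\item BCFW, with its sampling and stepsize unchanged, has expected error $\mathcal O(1/k^2)$ on every semi-relaxed OT instance. The bound is explicit, polynomial in the problem size, and valid from the first iteration (Theorem \ref{thm:main}).
\item The bound is tight. For $m=n$ and uniform column masses, its asymptotic constant is attained up to an absolute factor, jointly in the dimension, the relaxation parameter and the smallest positive reduced cost (Theorem \ref{thm:lower}).
\item A small constant stepsize $\gamma$ gives linear convergence to an error of order $\gamma^2$, where the standard analysis gives order $\gamma$ (Theorem \ref{thm:const}).
\item The $1/k^2$ rate holds for all convex quadratics on products of polytopes, including the dual structural SVM problem of \cite{LJ} (Theorem \ref{thm:gen}).
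\end{itemize}

Section 2 gives the background. Section 3 states the upper and lower bounds, and Section 4 states the two extensions. All proofs are given in full in the supplementary sections.

\section{Preliminary and related work}
We write $[n]=\{1,\dots,n\}$, $\Delta_m$ for the probability simplex in $\R^m$, $e_i$ for a unit coordinate vector, and $x^-=\max\{-x,0\}$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are taken entrywise. Rows are indexed by $i$ and columns by $j$, and $T_{:j}$ is the $j$-th column of $T$. Throughout, $m,n\ge2$.

\subsection{Semi-relaxed optimal transport}
Given $a\in\Delta_m$, $b\in\Delta_n$, $C\in\R_+^{m\times n}$ and $\lambda>0$, the problem is
\begin{equation}\label{eq:P}
\min_{T\in\mathcal M}\ f(T):=\ip TC+\frac1{2\lambda}\|T\one_n-a\|^2,\qquad
\mathcal M=b_1\Delta_m\times\dots\times b_n\Delta_m .
\end{equation}
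The Hessian of $f$ has rank $m$ in dimension $mn$, and the minimizer $T^*$ need not be unique. By strict convexity of the penalty, all minimizers share the same marginal $T^*\one_n$, and hence the same gradient.

Problem \eqref{eq:P} can also be solved by other means. Accelerated coordinate descent attains a $1/k^2$ rate with projections and momentum \cite{FR}. Away and pairwise steps aim at linear convergence \cite{Osokin,FK}. Convex-cost flow algorithms reach high accuracy in almost linear time \cite{Chen}. Our results concern the plain BCFW iteration, and we do not claim that it outperforms these methods.

\subsection{Frank-Wolfe algorithms with decaying stepsizes}
The $1/k$ analysis of BCFW is due to Lacoste-Julien et al.\ \cite{LJ}. For full FW steps on a polytope, Bach \cite{Bach} and Wirth, Kerdreux and Pokutta \cite{WKP} obtained the rate $1/k^2$ under strong convexity and strict complementarity assumptions. The closest result is that of Harks \cite{Harks}, who removed strict complementarity and allowed nonlinear monotone operators. He assumes coercivity along the face exposed by the optimal gradient, and obtains distance $\mathcal O(1/k)$ and dual gap $\mathcal O(1/k^2)$ with non-explicit constants. Harks and Prochno \cite{HP} bound the distance constant for strongly monotone linear operators on randomly perturbed polytopes. These analyses are deterministic. They use that the oracle eventually returns only vertices of the exposed face, and that all blocks are averaged with common weights. Random sampling destroys the common weights, and there is no deterministic time after which the face has been identified.

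Our proof uses a bounded set that is invariant under greedy steps. This idea belongs to the literature on perceptron cycling and error diffusion \cite{BL,Adler,Harks2}. The subset-sum inequalities in Lemma \ref{lem:perm} are of the kind used for greedy carpool scheduling \cite{Ajtai}. What we add is a one-step inequality for the distance to such a set in which the sampling noise has no additive term (Lemmas \ref{lem:lin} and \ref{lem:step}), and its use with a varying radius.

\section{Block-coordinate Frank-Wolfe algorithm for the semi-relaxed problem}
\subsection{Algorithm description}
We study Algorithm 1 of \cite{FK} with uniform sampling. It starts from any $T^{(0)}\in\mathcal M$ and repeats the following for $k=0,1,\dots$
\begin{enumerate}
\item Draw $j\in[n]$ uniformly and independently of the past.
\item Choose a row $\sigma(j)\in\arg\min_i\nabla_{ij}f(T^{(k)})$, where $\nabla_{ij}f(T)=C_{ij}+(T\one_n-a)_i/\lambda$.
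\item Set $T^{(k+1)}_{:j}=(1-\gamma_k)T^{(k)}_{:j}+\gamma_kb_je_{\sigma(j)}$ and keep the other columns.
\end{enumerate}
Ties may be broken by any rule that depends on $j$ and the past. The \emph{decay rule} is $\gamma_k=2n/(k+2n)$. We put $h_k=f(T^{(k)})-f(T^*)$ and $\beta=\max_jb_j$.

\subsection{Theoretical results}
\subsubsection{Convergence analysis}
\begin{Def}[Reduced costs and margin]\label{def:margin}
The reduced costs are $\bar C_{ij}=\nabla_{ij}f(T^*)-\min_l\nabla_{lj}f(T^*)\ge0$. The \emph{margin} $\delta$ is the smallest positive entry of $\bar C$, with $\delta=\infty$ if $\bar C=0$.
\end{Def}
Every instance has $\delta>0$. In particular, $\bar C_{ij}$ may vanish at entries that no optimal plan uses.

\begin{Thm}\label{thm:main}
For every instance of \eqref{eq:P}, every initial point and every $k\ge0$, BCFW with the decay rule satisfies
\[
\E h_k\le\frac{40n^2}{(k+2n-2)^2}\left(h_0+\frac1\lambda\min\Big\{\frac{\beta k}{n},\ \beta^2\Big(m^3+\frac{26m}{\lambda\delta}\Big)\Big\}\right).
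\]
\end{Thm}
The first entry of the minimum comes from the standard descent inequality of \cite{LJ}, and recovers \eqref{eq:old} up to a constant. The second entry is the new one. For its proof, we measure the marginal error by its distance to a small permutahedron, which absorbs the overshoot of a step. A slowly growing permutahedron controls the mass on entries of positive reduced cost. A shrinking one then controls the marginal error. The details are in Sections \ref{sec:step} and \ref{sec:main}.

\subsubsection{Lower bounds}
\begin{Thm}\label{thm:lower}
Consider BCFW with the decay rule. On every instance,
\begin{equation}\label{eq:low0}
\E h_k\ge\frac{n^2}{(k+2n)^2}\ip{\bar C}{T^{(0)}} .
\end{equation}
Moreover, there are absolute constants $c,c_0>0$ with the following property. For all $m=n\ge8$ and $\lambda,\delta>0$ with $\lambda\delta\le1$, there is an instance with uniform $b$ and margin $\delta$ such that, for every initial point and tie-breaking rule:
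\begin{enumerate}
\item[(i)] $\limsup_{k\to\infty}k^2\,\E h_k\ge c\,m^3/\lambda$;
\item[(ii)] if $\lambda\delta\le c_0/m^2$, then $k^2\,\E h_k\ge c\,m/(\lambda^2\delta)$ for all $k\ge m/(\lambda\delta)$.
\end{enumerate}
\end{Thm}
By \eqref{eq:low0}, the rate is exactly $1/k^2$ whenever $T^{(0)}$ uses an entry of positive reduced cost. If $T^{(0)}\one_n=T^*\one_n$, then $\ip{\bar C}{T^{(0)}}=h_0$, so the term $h_0$ is needed. The instances in (i) and (ii) have $h_0\le2/\lambda$, and on them the two theorems give
\[
\limsup_{k\to\infty}k^2\,\E h_k=\Theta\Big(\frac{m^3}\lambda+\frac m{\lambda^2\delta}\Big)
\]
with absolute constants. Finally, for $k\ge m^3/c_0$, the choice $\delta=m/(\lambda k)$ in (ii) gives $\E h_k\ge c/(\lambda k)$. Thus no rate faster than $1/k$ holds uniformly over cost matrices. Section \ref{sec:lower} proves the theorem by showing that a small bias accumulates along a path of $m$ rows.

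\subsubsection{Computational complexity analysis}
An iteration costs $\mathcal O(m)$ operations when $T\one_n$ is maintained, and $h_0\le\|C\|_\infty+1/\lambda$. Suppose that $\|C\|_\infty\le2/\lambda$, as in \cite{FK}, and that $\beta=\mathcal O(1/n)$. By Theorem \ref{thm:main}, the number of iterations sufficient for $\E h_k\le\epsilon$ improves from $\mathcal O(n/(\lambda\epsilon))$ to
\[
\mathcal O\bigg(\frac{n+m^{3/2}+\sqrt{m/(\lambda\delta)}}{\sqrt{\lambda\epsilon}}\bigg).
\]

\begin{Remark}[Size of the margin]
If the entries of $C$ are independent with densities at most $\varphi$, then $\Pr(\delta\le s)\le mn\varphi s$. This follows from the usual deletion argument, applied to FW in \cite{HP}. Let $T'$ solve \eqref{eq:P} with the extra constraint $T_{ij}=0$. Its marginal does not depend on $C_{ij}$. If $\bar C_{ij}>0$, then $T^*_{ij}=0$, so $T'\one_n=T^*\one_n$ and $\bar C_{ij}=\nabla_{ij}f(T')-\min_{l\ne i}\nabla_{lj}f(T')$. The right side is $C_{ij}$ plus a function of the other entries. Hence $\Pr(0<\bar C_{ij}\le s)\le\varphi s$, and a union bound gives the claim.
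\end{Remark}

\section{Variants and extensions of BCFW}
\subsection{A variant with a constant stepsize}
\begin{Thm}\label{thm:const}
If $\gamma_k=\gamma$ for all $k$, with $0<\gamma\le\min\{1,\lambda\delta/(8m\beta)\}$, then
\[
\E h_k\le2e^{-\gamma k/(2n)}h_0+\frac{4m^3\beta^2\gamma^2}\lambda .
\]
\end{Thm}
For $\beta=\mathcal O(1/n)$ and $\epsilon\le h_0$, a suitable $\gamma$ therefore gives $\E h_k\le\epsilon$ after
\[
\mathcal O\Big(\Big(n+\frac m{\lambda\delta}+\frac{m^{3/2}}{\sqrt{\lambda\epsilon}}\Big)\log\frac{4h_0}\epsilon\Big)
\]
iterations. The coefficient of $\epsilon^{-1/2}$ now involves neither $n$ nor $\delta$. Unlike the decay rule, this variant needs a lower bound on $\delta$.

\subsection{Convex quadratics on products of polytopes}
On a general product of polytopes, BCFW moves the sampled block towards a vertex that minimizes the linearized objective over that block.
\begin{Thm}\label{thm:gen}
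Let $f$ be a convex quadratic function on a product of $n\ge2$ polytopes. There is a constant $\Gamma$, depending only on $f$ and the polytopes, such that BCFW with the decay rule satisfies $\E f(x^{(k)})-\min f\le\Gamma/k^2$ for every $k\ge1$, initial point and tie-breaking rule.
\end{Thm}
Both theorems are proved in Section \ref{sec:ext}.

\section{Conclusion}
We have shown that BCFW with the decay rule converges at the rate $1/k^2$ on every semi-relaxed OT instance, and have determined the worst-case constant for square problems with uniform column masses. The sharp constant for strongly nonuniform masses, and the corresponding theory for sampling by random permutations, are left open.

\appendix
\bigskip
\noindent{\LARGE\bf Supplementary}

\section{One-step analysis}\label{sec:step}
\subsection{Notation}
To cover Theorem \ref{thm:gen} as well, we replace $T\one_n$ in \eqref{eq:P} by $\mathcal AT=\sum_{i,j}T_{ij}w_{ij}$ for given vectors $w_{ij}$, and allow any real $C$. The OT problem is the case $w_{ij}=e_i$. The algorithm and Definition \ref{def:margin} apply with the gradient of this objective. Put
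\[
D=\lambda\bar C,\qquad\theta=\lambda\delta,\qquad d=\mathcal A(T-T^*),\qquad L=\ip DT,\qquad H=L+\tfrac12\|d\|^2 .
\]
Optimality gives $D_{ij}=0$ whenever $T^*_{ij}>0$. Expanding $f$ at $T^*$ therefore gives $H=\lambda(f(T)-f(T^*))$. Also, $\lambda\nabla_{ij}f(T)$ equals $D_{ij}+\ip d{w_{ij}}$ up to a term independent of $i$.

At a given iterate $T$, let $\sigma(j)$ be the row that would be chosen if column $j$ were drawn. Let $S$ have the columns $b_je_{\sigma(j)}$, and put $v_{ij}=w_{\sigma(j)j}-w_{ij}$. Then
\begin{equation}\label{eq:lmo}
\ip d{v_{ij}}\le D_{ij}-D_{\sigma(j)j}.
\end{equation}
A superscript $+$ marks the value after one step of size $\gamma$, and $\E'$ is the expectation over that step. With $\alpha=\gamma/n$ and $G=\lambda\ip{\nabla f(T)}{T-S}\ge H$, we have
\begin{align}
\E'L^+&=(1-\alpha)L+\alpha\ip DS,\label{eq:L}\\
\E'H^+&=H-\alpha G+\frac{\gamma^2}{2n}\sum_j\Big\|\sum_iT_{ij}v_{ij}\Big\|^2 .\label{eq:H}
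\end{align}

\subsection{Absorbing sets}
\begin{Def}
Let $U$ be a subspace and $V=-V\subset U\setminus\{0\}$ a finite set that contains every nonzero difference $w_{ij}-w_{lj}$, with $\|v\|^2\le2$ on $V$. A nonempty compact convex set $Q=-Q\subset U$ is \emph{absorbing} for $(U,V)$ if the following hold.
\begin{enumerate}
\item[(A1)] If $q\in Q$, $v\in V$ and $\ip qv\le0$, then $q+v\in Q$.
\item[(A2)] If $x,y\in U$ and $\ip xv\ip yv\ge0$ for all $v\in V$, then $\ip xy\ge0$.
\end{enumerate}
We fix $R$ and $\kappa\ge2$ such that $\|q\|\le R$ and $\ip qv\le\kappa$ for all $q\in Q$ and $v\in V$.
\end{Def}
The columns of $T-T^*$ sum to zero, so $d\in U$.

\begin{Lem}\label{lem:perm}
For the OT problem, take $U=\one_m^\perp$ and $V=\{e_i-e_l:i\ne l\}$. Write $q(I)=\sum_{i\in I}q_i$. Then the permutahedron
\[
Q=\{q\in U:\ q(I)\le|I|(m-|I|)\ \text{for all }I\subset[m]\}
\]
is absorbing, with $R^2=m^3$ and $\kappa=2m$.
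\end{Lem}
\begin{proof}
Passing to complements shows $Q=-Q$. Singletons then give $|q_i|\le m-1$, which yields $R$ and $\kappa$. For (A1), let $v=e_i-e_l$ and $q_i\le q_l$. Adding $v$ increases $q(I)$ only if $i\in I$ and $l\notin I$, and then by one. For such a set, with $s=|I|$,
\[
2q(I)\le q(I\cup\{l\})+q(I\setminus\{i\})\le(s+1)(m-s-1)+(s-1)(m-s+1)=2s(m-s)-2 .
\]
Thus $q+v\in Q$. Property (A2) follows from $\sum_{v\in V}\ip xv\ip yv=2m\ip xy$ on $U$.
\end{proof}

Fix an absorbing set $Q$, and define
\[
\phi_r(x)=\tfrac12\operatorname{dist}(x,rQ)^2\qquad(r\ge0).
\]
The set $\{(r,x):r\ge0,\ x\in rQ\}$ is convex, so $\phi_r(x)$ is convex in $(r,x)$. Furthermore,
\begin{equation}\label{eq:compare}
\phi_r(x)\le\phi_0(x)=\tfrac12\|x\|^2\le2\phi_r(x)+r^2R^2 .
\end{equation}

\begin{Lem}\label{lem:sign}
Let $r>0$, $x\in U$ and $v\in V$. Let $p$ be the projection of $x$ onto $rQ$, and let $z=x-p$.
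\begin{enumerate}
\item[(a)] If $\ip zv>0$, then $\ip pv\ge r\|v\|^2$.
\item[(b)] If $\ip xv\le0$, then $\ip zv\le0$ and $\ip pv\le0$.
\end{enumerate}
\end{Lem}
\begin{proof}
(a) Since $z$ is normal to $rQ$ at $p$, we have $p+srv\notin rQ$ for all $s>0$. By (A1), $\ip pv>0$. By (A1) for $-v$ and convexity, $p-(1-s)rv\in rQ$ for $s\in(0,1]$. Adding $rv$ to this point leaves $rQ$, so (A1) forces $\ip pv>(1-s)r\|v\|^2$. Let $s\to0$.

(b) If $\ip zv>0$, then (a) gives $\ip xv>0$, which is excluded. If $\ip zv<0$, then (a) for $-v$ gives $\ip pv<0$. If $\ip zv=0$, then $\ip pv=\ip xv\le0$.
\end{proof}

The next lemma linearizes $\phi_r$ with no second-order error in greedy directions.

\begin{Lem}\label{lem:lin}
Let $0<\rho\le r$ and $d\in U$. There is a vector $y\in U$ with
\begin{equation}\label{eq:y}
d-y\in(r+\rho/2)Q,\qquad\ip yd\ge\|y\|^2,
\end{equation}
such that for every $v\in V\cup\{0\}$:
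\begin{enumerate}
\item[(a)] $\phi_r(d+\rho v)-\phi_r(d)\le\rho\ip yv+\kappa\rho^2$;
\item[(b)] if $\ip dv\le0$, then $\phi_r(d+\rho v)-\phi_r(d)\le\rho\ip yv\le0$.
\end{enumerate}
\end{Lem}
\begin{proof}
Let $p$ be the projection of $d$ onto $rQ$, and $z=d-p$. Let $p'$ be the projection of $z$ onto $(\rho/2)Q$, and $y=z-p'$. Then $d-y=p+p'\in(r+\rho/2)Q$. Applying Lemma \ref{lem:sign}(b) twice shows that
\begin{equation}\label{eq:signs}
\ip dv\le0\quad\Longrightarrow\quad\ip pv\le0,\quad\ip{p'}v\le0,\quad\ip yv\le0 .
\end{equation}
For each $v\in V$, this applies to $v$ or to $-v$. Hence $\ip yv\ip{p+p'}v\ge0$ on $V$, and (A2) gives $\ip y{d-y}\ge0$. This proves \eqref{eq:y}.

Since $p\in rQ$,
\[
\phi_r(d+\rho v)\le\tfrac12\|z+\rho v\|^2=\phi_r(d)+\rho\ip yv+\rho\Big[\ip{p'}v+\frac\rho2\|v\|^2\Big].
\]
The bracket is at most $\rho(\kappa/2+1)\le\kappa\rho$, which proves (a). Now let $\ip dv\le0$, so that $\ip yv\le0$. If $\ip yv<0$, then Lemma \ref{lem:sign}(a), applied to the second projection and $-v$, shows that the bracket is nonpositive. If $\ip yv=0$, we use instead that $p+\rho v\in rQ$, by \eqref{eq:signs}, (A1) and $\rho\le r$. This gives $\phi_r(d+\rho v)\le\frac12\|z\|^2=\phi_r(d)$.
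\end{proof}

\begin{Lem}\label{lem:step}
Consider a BCFW step of size $\gamma\in(0,1]$. Put $\rho=\gamma\beta$ and $\eta=\kappa\rho/\theta$, and let $\rho\le r\le\theta/(3\kappa)$. With $y$ from Lemma \ref{lem:lin},
\[
\E'\phi_r(d^+)\le\phi_r(d)-\alpha\ip yd-\frac\alpha2\ip DS+\alpha\eta L .
\]
\end{Lem}
\begin{proof}
If $D_{ij}=0$, then $\ip d{v_{ij}}\le0$ by \eqref{eq:lmo}, and Lemma \ref{lem:lin}(b) applies. Otherwise $D_{ij}\ge\theta$, and we use Lemma \ref{lem:lin}(a). In both cases,
\[
\phi_r(d+\rho v_{ij})-\phi_r(d)\le\rho\big(\ip y{v_{ij}}+\eta D_{ij}\big).
\]
When column $j$ is drawn, $d^+=d+\sum_i(T_{ij}/\beta)\rho v_{ij}$, and the weights $T_{ij}/\beta$ sum to at most one. We use convexity of $\phi_r$ and average over $j$. Since $\sum_{i,j}T_{ij}v_{ij}=\sum_{i,j}T^*_{ij}v_{ij}-d$, this gives
\[
\E'\phi_r(d^+)-\phi_r(d)\le\alpha\Big(\sum_{i,j}T^*_{ij}\ip y{v_{ij}}-\ip yd+\eta L\Big).
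\]
It remains to show that $\ip y{v_{ij}}\le-D_{\sigma(j)j}/2$ whenever $T^*_{ij}>0$. For such an entry $D_{ij}=0$, so $\ip d{v_{ij}}\le-D_{\sigma(j)j}$. If $D_{\sigma(j)j}=0$, the claim follows from Lemma \ref{lem:lin}(b). Otherwise $D_{\sigma(j)j}\ge\theta$, and \eqref{eq:y} gives
\[
\ip y{v_{ij}}\le\ip d{v_{ij}}+\tfrac32\kappa r\le-D_{\sigma(j)j}+\theta/2\le-D_{\sigma(j)j}/2 .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
\begin{proof}
We index all quantities at iteration $k$ by $t=k+2n$, and put
\[
B=n\beta,\qquad\alpha_t=\frac2t,\qquad\rho_t=\frac{2B}t,\qquad W_t=(t-1)(t-2).
\]
Note that $W_{t+1}(1-\alpha_t)=W_t$.

\medskip\noindent{\bf Step 1: the standard bound.}
The last term of \eqref{eq:H} is at most $\gamma^2\|b\|^2/n\le4B/t^2$. As $G\ge H$, we get $W_{t+1}\E H_{t+1}\le W_t\E H_t+4B$, and hence
\begin{equation}\label{eq:basic}
W_t\,\E H_t\le4n^2\lambda h_0+4B(t-2n).
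\end{equation}
This proves the bound with the first entry of the minimum. Define
\[
t_0=\max\{2n,\lceil18\kappa B/\theta\rceil\}\ge4,\qquad M=4n^2\lambda h_0+72\kappa B^2/\theta .
\]
By \eqref{eq:basic}, $W_t\E H_t\le M$ for $t\le t_0$. From now on $t\ge t_0$, and we use
\begin{equation}\label{eq:sums}
\eta_t=\frac{\kappa\rho_t}\theta\le\frac{t_0}{9t},\qquad\sum_{t\ge t_0}\frac1{t(t-2)}\le\frac1{t_0-2}\le\frac2{t_0}.
\end{equation}

\medskip\noindent{\bf Step 2: a growing radius.}
Let $r_{t_0}=\rho_{t_0}$ and $r_{t+1}=r_t+2B/(t(t-2))$. By \eqref{eq:sums}, $\rho_t\le r_{t+1}\le6B/t_0\le\theta/(3\kappa)$. So Lemma \ref{lem:step} applies at time $t$ with $r=r_{t+1}$. The radii satisfy
\[
r_{t+1}=(1-\alpha_t)r_t+\alpha_t(r_{t+1}+\rho_t/2),
\]
and \eqref{eq:y} gives $\ip y{d_t}\ge\|y\|^2\ge\phi_{r_{t+1}+\rho_t/2}(d_t)$. Convexity in the radius therefore yields
\[
\phi_{r_{t+1}}(d_t)-\alpha_t\ip y{d_t}\le(1-\alpha_t)\phi_{r_t}(d_t).
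\]
Let $\Psi_t=L_t/2+\phi_{r_t}(d_t)$. Adding half of \eqref{eq:L} to Lemma \ref{lem:step} cancels $\ip DS$ and gives
\[
\E'\Psi_{t+1}\le(1-\alpha_t)\Psi_t+\alpha_t\eta_tL_t\le(1-\alpha_t)\Big(1+\frac{4\eta_t}{t-2}\Big)\Psi_t .
\]
By \eqref{eq:sums}, $\prod_{t\ge t_0}(1+4\eta_t/(t-2))\le e^{8/9}<5/2$. Since $\Psi_{t_0}\le H_{t_0}$, we conclude that
\begin{equation}\label{eq:Lbound}
W_t\,\E L_t\le2W_t\,\E\Psi_t\le5M .
\end{equation}

\medskip\noindent{\bf Step 3: a shrinking radius.}
Now apply Lemma \ref{lem:step} with $r=\rho_t$. By \eqref{eq:y},
\begin{equation}\label{eq:yd}
\ip y{d_t}\ge\|d_t\|^2-\tfrac32\rho_tR\|d_t\| .
\end{equation}
Since $\rho_t=(1-1/t)\rho_{t-1}$, convexity in the radius and \eqref{eq:compare} give
\[
\phi_{\rho_t}\le\Big(1-\frac1t\Big)\phi_{\rho_{t-1}}+\frac1t\phi_0\le\Big(1-\frac3t\Big)\phi_{\rho_{t-1}}+\frac3t\phi_0 .
\]
Put $F_t=\E\phi_{\rho_{t-1}}(d_t)$ and $N=18B^2R^2+\frac{10}9M$. Then
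\[
F_{t+1}\le\Big(1-\frac3t\Big)F_t+\frac1t\E\Big[-\tfrac12\|d_t\|^2+3\rho_tR\|d_t\|+2\eta_tL_t\Big]\le\Big(1-\frac3t\Big)F_t+\frac N{tW_t}.
\]
Here the first two terms in the bracket sum to at most $\frac92\rho_t^2R^2$, and the third is bounded by \eqref{eq:Lbound} and $\eta_t\le1/9$. Multiplying by $W_{t+1}$ gives
\[
W_{t+1}F_{t+1}\le\frac{t-3}{t-2}\,W_tF_t+\frac1{t-2}\,N .
\]
As $W_{t_0}F_{t_0}\le M\le N$, induction shows that $W_tF_t\le N$.

\medskip\noindent{\bf Step 4: conclusion.}
By \eqref{eq:compare}, $\E H_t\le\E L_t+2F_t+\rho_{t-1}^2R^2$. Therefore
\begin{equation}\label{eq:final}
W_t\,\E H_t\le5M+2N+4B^2R^2\le40\Big(n^2\lambda h_0+B^2R^2+\frac{13\kappa B^2}\theta\Big).
\end{equation}
By Step 1, this also holds for $t\le t_0$. The theorem follows from $H_t=\lambda h_k$, $W_t\ge(t-2)^2$ and Lemma \ref{lem:perm}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
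We keep the time index $t=k+2n$. By \eqref{eq:L}, the sequence $\ell_t=W_t\E L_t$ is nondecreasing. Together with $H\ge L$ and $W_{2n}\ge n^2$, this proves \eqref{eq:low0}.

For the remaining claims, let $n=m\ge8$, $b_j=1/m$, $\theta=\lambda\delta\le1$ and $\mu=10^{-3}$. Define
\[
C_{ij}=\begin{cases}0,&i\in\{j,j+1\},\\ \delta,&\text{otherwise},\end{cases}
\qquad
mT^*_{:j}=\begin{cases}(1-\mu)e_j+\mu e_{j+1},&j<m,\\ e_m,&j=m,\end{cases}
\qquad a=T^*\one_m .
\]
Then $f(T^*)=0$, so $T^*$ is optimal, $\bar C=C$, and the margin is $\delta$. Also, $H\le\theta+1\le2$ on $\mathcal M$.

The $2m-1$ zero entries of $C$ form a spanning tree of the complete bipartite graph on rows and columns. The matrix $X=T-T^*$ has row sums $d$ and column sums zero. Its entries off the tree are nonnegative, with sum $L/\theta$. Delete one tree edge, and subtract the column sums from the row sums over one of the two components. The deleted entry is the only tree entry that survives, so its modulus is at most $\|d\|_1+L/\theta$. Hence
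\begin{equation}\label{eq:tree}
\nu_t:=\E\|T_t-T^*\|_1\le2m^{3/2}\sqrt{2\E H_t}+\frac{2m}\theta\E L_t .
\end{equation}
We also have $\nu_t\le2$. For an integer $\tau>2m$, put
\[
\Av[Z_t]=\frac1\tau\sum_{t=2m}^{\tau-1}\E Z_t,\qquad\mathcal E_\tau=\frac{m^2}\tau+\nu_\tau+\Av[\nu_t].
\]

\begin{Lem}\label{lem:bias}
There is an absolute constant $K\ge1$ such that, for all $\tau>2m$,
\[
\Av\Big[t\min\Big\{\theta,\frac{4\|d_t\|}{\sqrt m}\Big\}\Big]\ge m\Big(\frac1{100}-K\mathcal E_\tau\Big).
\]
\end{Lem}
\begin{proof}
We omit the time index on coordinates. Put $u_j=d_{j+1}-d_j$ for $j<m$ and $u_m=\theta+d_1-d_m$, and let $x_j=tu_j/2$. Let $J=\{j:m/4\le j\le3m/4\}$. Then $J\subset\{2,\dots,m-2\}$ and $|J|\ge m/4$.

\medskip\noindent{\bf Step 1: the negative parts of the $x_j$ are small.}
We have
\[
G=L+\|d\|^2+\sum_{i,j}T^*_{ij}\Big(d_i-\min_l(D_{lj}+d_l)\Big).
\]
Every summand is nonnegative, and the summand with $i=j$ is at least $u_j^-/(2m)$. Thus $2(t-1)(G-H)\ge\frac1m\sum_jx_j^-$.

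Let $O(T)$ be the total off-diagonal mass of $T$. The entries of $S-T$ have modulus at most $1/m$, so $m\|S-T\|^2\le\|S-T\|_1\le2O(S)+2O(T)$. The last term of \eqref{eq:H} equals $2m\|S-T\|^2/t^2$. Multiplying \eqref{eq:H} by $W_{t+1}$ therefore gives
\begin{equation}\label{eq:energy}
W_{t+1}\E H_{t+1}\le W_t\E H_t-\frac1m\E\sum_jx_j^-+4\E[O(S_t)+O(T_t)].
\end{equation}
Put $o_t=\E O(T_t)\le\mu+\nu_t$. Since $O$ is linear, the update rule gives
\[
\E O(S_t)=o_t+\tfrac t2(o_{t+1}-o_t)\le o_t+\tfrac t2o_{t+1}-\tfrac{t-1}2o_t .
\]
Hence $\Av[O(S_t)+O(T_t)]\le2\Av[o_t]+o_\tau$. Summing \eqref{eq:energy} and using $W_{2m}H_{2m}\le8m^2$, we obtain
\begin{equation}\label{eq:neg}
\Av\Big[\sum_{j=1}^mx_j^-\Big]\le m(12\mu+8\mathcal E_\tau).
\end{equation}

\medskip\noindent{\bf Step 2: the $x_j$ do not concentrate at zero.}
Let $j\in J$. If column $l$ is drawn at time $t$, then
\[
x_j^+=x_j+\ip{e_{\sigma(l)}-mT^*_{:l}}{e_{j+1}-e_j}-m(X_{j+1,l}-X_{jl})+\tfrac12u_j^+ .
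\]
Modulo $1$, the inner product does not depend on $\sigma(l)$. It equals $-2\mu$ for $l=j$, $\mu$ for $l=j\pm1$, and $0$ otherwise. Define
\[
\Omega_t=\E\sum_{j\in J}e^{2\pi\mathrm ix_j},\qquad\zeta=3-e^{-4\pi\mathrm i\mu}-2e^{2\pi\mathrm i\mu}\ne0 .
\]
We use $|e^{\mathrm is}-1|\le|s|$ on the last two terms of $x_j^+$, average over $l$, and sum over $j\in J$. Since $\frac12\sum_{j<m}|u_j^+|\le\|X^+\|_1$, we get
\[
\big|\Omega_{t+1}-(1-\zeta/m)\Omega_t\big|\le2\pi(2\nu_t+\nu_{t+1}).
\]
Summing over $t$ and using $|\Omega_t|\le m$ gives $|\Av[\Omega_t]|\le6\pi m\mathcal E_\tau/|\zeta|$. As $2\pi|x_j|\ge|1-e^{2\pi\mathrm ix_j}|$, it follows that
\begin{equation}\label{eq:abs}
2\pi\Av\Big[\sum_{j\in J}|x_j|\Big]\ge|J|\Big(1-\frac{2m}\tau\Big)-|\Av[\Omega_t]|\ge m\Big(\frac14-\Big(1+\frac{6\pi}{|\zeta|}\Big)\mathcal E_\tau\Big).
\end{equation}

\medskip\noindent{\bf Step 3: summation along the path.}
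Since $\sum_ju_j=\theta$, we have $\sum_j|u_j|=\theta+2\sum_ju_j^-$. Next let $\chi_j=4j(m-j)/m^2\in[0,1]$. These weights satisfy $\chi_0=\chi_m=0$, $|\chi_j-\chi_{j-1}|\le4/m$, and $\chi_j\ge3/4$ on $J$. Summation by parts gives $\sum_j\chi_ju_j\le4\|d\|/\sqrt m$, and so $\sum_j\chi_j|u_j|\le4\|d\|/\sqrt m+2\sum_ju_j^-$. Together,
\[
\frac34\sum_{j\in J}|u_j|\le\min\Big\{\theta,\frac{4\|d\|}{\sqrt m}\Big\}+2\sum_{j=1}^mu_j^- .
\]
Multiply by $t$, apply $\Av$, and insert \eqref{eq:neg} and \eqref{eq:abs}. The lemma follows because $\frac3{16\pi}-48\mu>\frac1{100}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(i) and (ii)]
(i) By \eqref{eq:basic} and \eqref{eq:tree}, $\nu_t\to0$, and so $\mathcal E_\tau\to0$. Lemma \ref{lem:bias} then gives $\limsup_tt\,\E\|d_t\|\ge m^{3/2}/400$. The claim follows from $\lambda\E h_k\ge\frac12(\E\|d_t\|)^2$.

(ii) Let $\theta\le c_0/m^2$, $\tau=\lfloor m/(100\theta)\rfloor$ and $\xi=1/(1600K)$. For small $c_0$ we have $\tau\ge m/(200\theta)\ge m^3/(200c_0)$. We fix the absolute constant $c_0$ so small that
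\[
m^2/\tau\le\xi\qquad\text{and}\qquad2m^{3/2}\sqrt{48/(\xi\tau)}\le\xi .
\]
The left side of Lemma \ref{lem:bias} is at most $\theta\tau/2\le m/200$. Hence $\mathcal E_\tau\ge8\xi$.

For $\xi\tau\le t\le\tau$ we have $t\ge m^2$ and $W_t\ge t^2/2$, so \eqref{eq:basic} gives $\E H_t\le24/t$. By \eqref{eq:tree} and the monotonicity of $\ell_t$,
\[
\nu_t\le\xi+\frac{4m\ell_\tau}{\theta\xi^2\tau^2}\qquad(\xi\tau\le t\le\tau).
\]
The times $t<\xi\tau$ contribute at most $2\xi$ to $\Av[\nu_t]$. Therefore
\[
8\xi\le\mathcal E_\tau\le5\xi+\frac{8m\ell_\tau}{\theta\xi^2\tau^2},
\qquad\text{so}\qquad
\ell_\tau\ge\frac{3\xi^3\theta\tau^2}{8m}\ge\frac{3\xi^3}{320000}\cdot\frac m\theta .
\]
If $k\ge m/\theta$, then $\tau\le t=k+2m\le2k$. Thus $\lambda\E h_k\ge\ell_t/W_t\ge\ell_\tau/(4k^2)$, which proves (ii).
\end{proof}

\section{Proofs of Theorems \ref{thm:const} and \ref{thm:gen}}\label{sec:ext}
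\begin{proof}[Proof of Theorem \ref{thm:const}]
Take $Q$ from Lemma \ref{lem:perm}, $r=\rho=\gamma\beta$ and $\Psi=L/2+\phi_\rho(d)$. The stepsize condition gives $\eta\le1/4$, so Lemma \ref{lem:step} applies. As in \eqref{eq:yd},
\[
\ip yd\ge\|d\|^2-\tfrac32\rho R\|d\|\ge\tfrac14\|d\|^2-\tfrac34\rho^2R^2\ge\tfrac12\phi_\rho(d)-\tfrac34\rho^2R^2 .
\]
Adding half of \eqref{eq:L} to Lemma \ref{lem:step} gives $\E'\Psi^+\le(1-\alpha/2)\Psi+\frac34\alpha\rho^2R^2$. After $k$ steps, $\E\Psi\le e^{-\alpha k/2}\lambda h_0+\frac32\rho^2R^2$. The theorem follows because $H\le2\Psi+\rho^2R^2$ by \eqref{eq:compare}.
\end{proof}

For the last theorem we need one known result.
\begin{Thm}[Aharoni, Duchet and Wajnryb \cite{ADW}]\label{thm:adw}
In a finite-dimensional Euclidean space, every sequence obtained from a point by successive orthogonal projections onto members of a finite family of affine hyperplanes is bounded.
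\end{Thm}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Up to a constant, $f(x)=\sum_j\ip{c_j}{x_j}+\frac12\|\sum_jA_jx_j\|^2$, where the $A_j$ map into some $\R^s$. List the vertices of the $j$-th polytope as $x_{1j},\dots,x_{mj}$, with repetitions if necessary. Put
\[
b_j=1/n,\qquad a=0,\qquad C_{ij}=n\ip{c_j}{x_{ij}},\qquad w_{ij}=n\sqrt\lambda\,A_jx_{ij},
\]
with $\lambda>0$ so small that $\|w_{ij}-w_{lj}\|^2\le2$ for all $i,l,j$. Under the map $x_j=n\sum_iT_{ij}x_{ij}$, every run of BCFW is the image of a run in the model of Section \ref{sec:step} with the same objective values. Inequality \eqref{eq:final} holds for any absorbing set, and $h_0$ is bounded on the domain. So it suffices to construct an absorbing set.

Let $U=\R^s$. Let $V$ consist of the nonzero differences $w_{ij}-w_{lj}$ and the vectors $\pm e_1,\dots,\pm e_s$. The latter ensure (A2). Let $P_v$ be the projection onto $\{x:\ip xv=\|v\|^2\}$, and let $Y$ be the set of images of $0$ under finite compositions of the maps $P_v$, $v\in V$.

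The set $Y$ is bounded. Indeed, each composition $P$ is nonexpansive, so $\|P(x)\|\ge\|P(0)\|-\|x\|$. If $Y$ were unbounded, every point could be sent arbitrarily far by some composition. Concatenating such compositions would contradict Theorem \ref{thm:adw}.

Let $Q$ be the closed convex hull of $Y$. It is compact, and it is symmetric because $V=-V$. Each $P_v$ is affine, so it maps $Q$ into $Q$. If $q\in Q$ and $\ip qv\le0$, then $P_v(q)=q+(1-\ip qv/\|v\|^2)v$, where the coefficient of $v$ is at least one. By convexity $q+v\in Q$, which is (A1).
\end{proof}

\end{document}
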